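# On the Parallel Complexity of Recurrent Neural Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Recurrent Neural Cascade (RNC), every feedback loop leads from a neuron to itself. The effect of this restriction has been studied mainly through finite automata. We show that cascades of tanh neurons are not finite-state, and we prove bounds that apply to everything they compute.

Our main result is a parallel scan for nonlinear neurons. A cascade with monotone activations such as tanh or ReLU can be run on $T$ inputs, at $k$ bits of precision, in parallel time polylogarithmic in $T$ and $k$ per layer, with work nearly linear in $T$. No stability assumption is needed. It follows that cascades of bounded depth recognise only languages in $\mathsf{TC}^1$, and that their sample complexity is polylogarithmic in $T$. Both acyclicity and monotonicity are necessary. A cycle of two neurons, or one non-monotone neuron, forces polynomial parallel time and linear sample complexity. In particular, we obtain an unconditional exponential separation between cascades of bounded depth and a tanh network with two neurons.

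## Introduction

Recurrent Neural Cascades (RNCs) arrange their neurons in layers, and each neuron reads only the input, the lower layers, and its own previous state. They go back to recurrent cascade correlation (Fahlman 1990). They include independently recurrent networks (Li et al. 2018) and the recurrences of real diagonal state-space models.

Knorozova and Ronca (2024a) ask what this architecture gives up in exchange for its advantages over a fully-connected recurrent neural network (RNN). They prove that the regular languages recognised by tanh cascades with positive recurrent weights are the star-free ones. They later show that no other language with an identity letter is recognised, and leave the remaining non-regular languages open (Knorozova and Ronca 2024b). On the side of the advantages, they point to a smaller sample complexity, because a cascade has half as many connections. Both sides of the trade-off are thus only partly understood. Automata say little about a neuron that uses its state as a real number, and counting connections explains only a constant factor.

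A related question concerns parallelism. Linear recurrences can be evaluated by a parallel scan, whereas nonlinear RNNs recognise $\mathsf P$-complete languages (Merrill et al. 2026). Newton-type methods parallelise nonlinear recurrences, but their polylogarithmic guarantees require that perturbations die out (Gonzalez et al. 2025). This can fail for one neuron. The map $x\mapsto\tanh(2x)$ doubles small perturbations of zero, so the output at time $T$ may depend on the $T$-th bit of the initial state.

**Our contribution.** We show that acyclicity and monotonicity suffice to make nonlinear recurrence parallel. For cascades with $L$ layers, standard monotone activations, and weights of either sign, we prove the following.

- A run of length $T$ at any precision can be computed in polylogarithmic parallel time per layer, with work nearly linear in $T$. The exact run can be approximated to polynomially many bits by threshold circuits of depth $O(L\log T)$ (Theorems 2 and 3).
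- Polynomial-size cascades with boundedly many layers lie in $\mathsf{TC}^1$. With polylogarithmically many layers they recognise exactly $\mathsf{NC}$ (Theorem 4).
- The fat-shattering dimension of a fixed cascade architecture is $O(\log^4T)$. For RNNs it is $\Omega(T)$ (Theorems 5 and 6).
- The bounds on time and dimension fail for every continuous non-monotone activation. They also fail for every continuous non-affine activation once two neurons may read each other. A cascade of bounded depth needs size $\exp(\Omega(T^{1/4}))$ to approximate a certain two-neuron tanh RNN (Theorem 6).
- Tanh cascades with positive recurrent weights recognise a non-regular language, which settles the question above. Evaluating one such neuron is $\mathsf{NC}^1$-hard (Theorems 7 and 8).

A scan needs a short description of the map performed by a block of steps. For tanh these maps become more complicated as the block grows, and their slopes can be exponentially large. We measure instead how far they are from being piecewise affine. For monotone maps this quantity is essentially subadditive under composition, whatever the slopes are. A block of $n$ steps therefore has a description of size nearly linear in $n$.

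All proofs are in the appendix.

## Part I: Background

### Recurrent Neural Cascades and Networks

An *RNC* consists of neurons arranged in layers $1,\dots,L$. On inputs $u_1,\dots,u_T$, which are real vectors, neuron $i$ starts in a state $x_0^i\in\mathbb R$ and evolves as
$$x_t^i=\alpha_i\big(w_t^i\,x_{t-1}^i+v_t^i\big).\tag{1}$$
Here $\alpha_i$ is its *activation*. The quantities $w_t^i$ and $v_t^i$ are fixed polynomials of degree at most two in $u_t$ and in the states $x_t^j,x_{t-1}^j$ of neurons $j$ in lower layers. The *parameters* are the coefficients of these polynomials and the initial states, and $W$ denotes their number. One neuron provides the *output* $y_t$. In an *RNN*, the previous states $x^j_{t-1}$ may come from any layer.

A neuron is *first-order* if $v_t^i$ is affine and $w_t^i$ is a constant, called its *recurrent weight*. It is *feedforward* if that constant is zero. The definition covers the first-order and second-order neurons of Knorozova and Ronca (2024a). Their feedforward input and output functions count here as additional layers.

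An activation is *tame* if it is Lipschitz and, for every $k\ge2$, it is within $2^{-k}$ on $[-2^k,2^k]$ of a piecewise polynomial with $k^{O(1)}$ pieces of degree $k^{O(1)}$. Examples are the identity, ReLU, leaky ReLU, hard tanh, tanh, the logistic function, softplus and ELU. For each of them, $O(k)$ Taylor polynomials of degree $O(k)$ and two affine tails suffice.

A *monotone RNC* is an RNC whose activations are tame and monotone. Its weights may have either sign. The activations come from a fixed finite set, on which hidden constants may depend. Non-monotone tame activations may also be used in feedforward neurons, at the price of a constant factor in $L$ and $W$, since $\alpha=(\alpha+c\cdot\mathrm{id})-c\cdot\mathrm{id}$.

### Runs, Languages and Shattering

The *exact run* is the array of states defined by (1). It is *$B$-bounded*, for $B\ge1$, if all parameters, inputs and states have absolute value at most $2^B$. Our bounds are at most polynomial in $B$, so the condition on states is mild. It is automatic for bounded activations. In a first-order RNC, bounding the parameters and inputs by $2^B$ bounds the states by $2^{O((T+L)(B+\log W))}$.

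A *$k$-bit run* is an array with the correct initial states that satisfies (1) up to an error of $2^{-k}$ at every step without overflow. Here $w_t^i,v_t^i$ are computed from the array itself, and *overflow* means that one of $|x_{t-1}^i|,|w_t^i|,|v_t^i|$ exceeds $2^k$. This is the guarantee offered by sequential evaluation in fixed-point arithmetic.

Letters are presented as one-hot vectors. A network *recognises* a language *with margin* $\varepsilon$ if its last output is at least $\varepsilon$ on strings in the language, and at most $-\varepsilon$ on the others. A *polynomial family* has one RNC for each length $T$, with $W$, $B$ and $\log(1/\varepsilon)$ polynomial in $T$.

A class of networks *$\varepsilon$-shatters* $n$ input sequences if there are thresholds $r_1,\dots,r_n$ with the following property. For every $s\in\{\pm1\}^n$, some network in the class has last outputs $y^{(1)},\dots,y^{(n)}$ with $s_j(y^{(j)}-r_j)\ge\varepsilon$ for all $j$. The largest such $n$ is the *fat-shattering dimension* at scale $\varepsilon$. It governs the sample complexity of regression and of classification with a margin (Anthony and Bartlett 1999).

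### Models of Parallel Computation

The *real model* is a parallel random-access machine whose real registers support $+,-,\times,/$ and comparison. Real numbers affect addresses and control only through comparisons, so there is no floor function. Constants that depend only on the activations and the size bounds are given for free. *Work* is the total number of operations.

The *bit model* consists of Boolean circuits with threshold gates. Polynomial size and depth $O(\log^iT)$ define $\mathsf{TC}^i$. We have $\mathsf{TC}^0\subseteq\mathsf{NC}^1\subseteq\mathsf{TC}^1\subseteq\mathsf{NC}^2$ and $\mathsf{NC}=\bigcup_i\mathsf{TC}^i$. Classes are non-uniform unless stated otherwise, since parameters may be arbitrary reals. Sorting, iterated addition, iterated multiplication and division of integers are in uniform $\mathsf{TC}^0$ (Chandra, Stockmeyer, and Vishkin 1984; Hesse, Allender, and Barrington 2002).

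Throughout, $T,k\ge2$ and $0<\varepsilon\le1$.

## Part II: Our Framework

We describe a monotone map by pieces that are almost affine. We then show how to compose two such descriptions, and obtain a scan.

### Shapes

**Definition 1.** The *bend* of a real power series $p(z)=z+\sum_{j\ge2}c_jz^j$ is
$$\gamma(p)=\sup_{j\ge2}|c_j|^{1/(j-1)}.$$
A *shape* is such a series with $\gamma(p)\le1/4$. We write $\bar p=p/p(1)$.

A shape satisfies $|p'-1|\le7/9$ on $[0,1]$, so $\bar p$ is an increasing bijection of $[0,1]$. The bend is the invariant $\gamma$ of Smale (1986).

**Lemma 1.** *Let $p,q$ be shapes with bends $\mu,\nu\le1/16$.*

- *(a) Restriction. For $0\le s<s+h\le1$, the series $\big(p(s+hz)-p(s)\big)/\big(hp'(s)\big)$ has bend at most $(1+8\mu)h\mu$.*
- *(b) Composition. We have $\bar q\circ\bar p=\bar r$ for a shape $r$ with $\gamma(r)\le(1+2\mu)(\mu+\nu)$.*
- *(c) Truncation. Dropping the terms of $p$ of degree above $K\ge1$ does not increase the bend, and it changes $\bar p$ by at most $2^{-K}$ on $[0,1]$.*
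- *(d) Inversion. If $\mu\le1/128$, then $\bar p^{-1}=\bar r$ for a shape $r$ with $\gamma(r)\le1/16$.*

*If $p,q$ have degree at most $K$, the first $K$ coefficients of each result can be computed in time $O(\log K)$ with work $K^{O(1)}$. For rational data they can be computed in uniform $\mathsf{TC}^0$.*

Up to factors close to one, cutting a shape distributes its bend among the parts, and composing two shapes adds their bends.

### Tables

**Definition 2.** A *table* $F$ consists of *vertices* $(a_0,b_0),\dots,(a_m,b_m)$, strictly increasing in both coordinates, and polynomial shapes $p_1,\dots,p_m$. It denotes the increasing function whose $i$-th *piece* is
$$F(x)=b_{i-1}+(b_i-b_{i-1})\,\bar p_i\Big(\frac{x-a_{i-1}}{a_i-a_{i-1}}\Big),\qquad x\in[a_{i-1},a_i].$$
Its *size* is $m(F)=m$, and its *total bend* is $\Gamma(F)=\sum_i\gamma(p_i)$. It is a *$(K,\delta)$-table* if all its shapes have degree at most $K$ and bend at most $\delta$. It is a *unit* table if it runs from $(0,0)$ to $(1,1)$.

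The slopes of a table are unrestricted. Monotone activations have small tables.

**Lemma 2.** *Let $\alpha$ be tame and nondecreasing, and let $S\le2^k$ be a positive integer. There is a $(k^{O(1)},1/128)$-table of size $k^{O(1)}$ with domain $[-S,S]$ that is within $2^{-k}$ of $\alpha$. Its entries are rationals with $k^{O(1)}$ bits.*

The next lemma is the core of the construction.

**Lemma 3.** *Let $F,G$ be unit $(K,\delta)$-tables with $K\ge2$ and $0<\delta\le1/128$. Put $m=m(F)+m(G)$ and $\Gamma=\Gamma(F)+\Gamma(G)$. One can compute a unit table $\hat F$ and a unit $(K,\delta)$-table $H$ such that*
$$|\hat F-F|\le2\cdot2^{-K},\qquad|H-G\circ\hat F|\le2^{-K}$$
*on $[0,1]$, and*
$$\Gamma(H)\le e^{29\delta}\,\Gamma,\qquad m(H)\le m+3\Gamma/\delta.$$
*This takes time $O(\log(mK))$ and work $m\,(K+\log m)^{O(1)}$. For rational data it is in uniform $\mathsf{TC}^0$.*

Two features of the lemma matter. First, $H$ need not be close to $G\circ F$, because $G$ may be very steep. The discrepancy is charged to a small perturbation between the two maps. Second, new pieces are paid for by the total bend, so the size stays nearly additive when the lemma is applied repeatedly.

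### A Scan for Monotone Maps

**Theorem 1.** *Let $F_1,\dots,F_T$ be unit $(K,1/128)$-tables of size at most $m$, with $K\ge 2$, and let $x\in[0,1]$. One can compute $x_0,\dots,x_T\in[0,1]$ such that $|x_0-x|$ and all $|x_t-F_t(x_{t-1})|$ are $O(2^{-K}\log T)$.*

*In the real model this takes time $O(\log T\cdot\log(TmK))$ and work $Tm\,(K+\log(Tm))^{O(1)}$. For rational data it can be done by uniform threshold circuits of polynomial size and depth $O(\log T)$.*

The algorithm applies Lemma 3 up a balanced binary tree and then passes states down the tree. Choosing $\delta$ of order $1/\log T$ keeps the product of the factors $e^{29\delta}$ bounded. The theorem does not refer to the form (1), and it applies to any scalar cell whose steps are supplied as tables.

## Part III: Complexity Results

### Evaluation of RNCs

Once the lower layers are known, a neuron alternates known affine maps with its activation. A prefix product of signs makes all of these maps nondecreasing, and Theorem 1 applies.

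**Theorem 2.** *Given the parameters of a monotone RNC and an input of length $T$, a $k$-bit run can be computed in the real model with*
$$\text{time } O\big(L\log^2(T+W+k)\big)\quad\text{and}\quad\text{work } TW\,(k+\log T)^{O(1)}.$$
*For rational data with $O(k)$ bits, it can be computed by threshold circuits of depth $O(L\log T)$ and size $(T+W+k)^{O(1)}$. The circuits are uniform for tanh, logistic, and rational piecewise-linear activations.*

The time is only polylogarithmic in $k$. We can therefore afford enough bits to absorb an exponential amplification of errors.

**Theorem 3.** *Let $M=T+W+B+\log(1/\varepsilon)$. Every state in a $B$-bounded exact run of a monotone RNC can be computed within $\varepsilon$ in time $O(L\log^2M)$ with work $M^{O(1)}$. The same is achieved by threshold circuits of depth $O(L\log T)$ and size $M^{O(1)}$ that read $M^{O(1)}$ bits of each parameter and input.*

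### Expressivity of RNCs

By Theorem 3, one layer of a monotone RNC is worth at most $O(\log T)$ feedforward layers. This bounds the recognised languages, whether regular or not.

**Theorem 4.** *Polynomial families of monotone RNCs with $O(1)$ layers recognise only languages in $\mathsf{TC}^1$. In particular, this holds for a single tanh RNC with arbitrary real weights and margin $2^{-T^{O(1)}}$.*

*Polynomial families with $(\log T)^{O(1)}$ layers recognise only languages in $\mathsf{NC}$, and first-order tanh neurons suffice to recognise all of them.*

In contrast, a fixed recurrent network whose update is a feedforward ReLU network recognises a $\mathsf P$-complete language (Merrill et al. 2026). No family as in Theorem 4 recognises that language unless $\mathsf P\subseteq\mathsf{NC}$.

### Sample Complexity of RNCs

Our algorithm takes the parameters as real variables, and a fast algorithm can distinguish only few regions of its input space. The *pattern* of a computation is the list of the outcomes of all its comparisons.

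**Lemma 4.** *An algorithm in the real model with $d$ real inputs, $P$ processors and time $\tau$ has at most $(CP\,2^\tau)^{d\tau}$ patterns, for an absolute constant $C$.*

**Theorem 5.** *Fix the architecture of a monotone RNC, a set of parameter vectors, and a set of input sequences of length at most $T$, such that all runs are $B$-bounded. The fat-shattering dimension at scale $\varepsilon$ is*
$$O\Big(WL^2\log^4\big(T+W+B+\log(1/\varepsilon)\big)\Big).$$

For a fixed tanh architecture the bound is $O(\log^4T)$, even with weights exponentially large in $T$ and margins exponentially small in $T$.

## Necessary Conditions for Parallelism

Neither acyclicity nor monotonicity can be dropped.

**Theorem 6.** *Let $\alpha$ be continuous. Consider first-order networks with an affine output of either of the following kinds:*

- *an RNC with one $\alpha$-neuron, where $\alpha$ is not monotone;*
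- *an RNN with two $\alpha$-neurons, where $\alpha$ is not affine.*

*In each case there are a network $N$ with scalar input and constants $\varepsilon,c>0$ such that the following hold for all $T$.*

- *(a) If the input weight of $N$ ranges over $[0,c]$, the resulting class $\varepsilon$-shatters $T$ binary sequences of length $T$.*
- *(b) An algorithm in the real model that computes $y_1,\dots,y_T$ within $\varepsilon/2$ for all inputs in $[0,c]^T$, in time $\tau$ with $P$ processors, has $\tau(\tau+\log P)=\Omega(T)$.*
- *(c) A monotone RNC that is $B$-bounded on these inputs, and whose outputs are within $\varepsilon/4$ of those of $N$, has $L^2\log^4(T+W+B)=\Omega(T)$.*

Thus, for a tame activation, cascades have polylogarithmic parallel time and fat-shattering dimension if and only if the activation is monotone.

For tanh, the theorem answers both sides of the trade-off without any complexity assumption. By (a) and Theorem 5, acyclicity reduces the dependence of the dimension on $T$ from at least linear to polylogarithmic. By (c), a cascade of bounded depth needs $W+B\ge\exp(\Omega(T^{1/4}))$ to follow a two-neuron RNN for $T$ steps on real inputs.

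## Beyond Finite State

One might suspect that tanh cascades are easy to evaluate because they are finite automata in disguise. They are not.

**Theorem 7.** *There is a first-order tanh RNC, all of whose recurrent neurons have positive weight, that recognises $\{\mathtt a^n\mathtt c\,\mathtt b^n: n\ge0\}$ with constant margin.*

The counting is done by one neuron. It approaches a stable fixed point at rate $1/2$, and then leaves an unstable one at rate $2$.

**Theorem 8.** *Let $x_0=0$ and $x_t=\tanh(wx_{t-1}+v_t)$. The problem of computing $x_T$ within $2^{-k}$, given rationals $w\in[1,2]$ and $v_1,\dots,v_T$, and given $k$ in unary, is $\mathsf{NC}^1$-hard under non-adaptive $\mathsf{TC}^0$ reductions.*

Hence the depth in Theorem 3 cannot be made constant unless $\mathsf{TC}^0=\mathsf{NC}^1$. Diagonal linear recurrences, in comparison, are in $\mathsf{TC}^0$ (Merrill, Petty, and Sabharwal 2024).

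## Related Work

Limitations of monotone cascades on regular languages were found by Giles et al. (1995) and made precise by Knorozova and Ronca (2024a,b). Shakerinava et al. (2026) determine the groups tracked by diagonal state-space models at finite precision. Our bounds allow the precision and the number of neurons to grow with the input.

The two sweeps of our scan are classical (Blelloch 1990). They apply directly to families of maps that are closed under composition, such as affine maps, Möbius maps (Shaj et al. 2026), and min-max maps (Ronca 2026). Kung (1976) shows that rational recurrences of degree above one admit only a constant speed-up when evaluated exactly by arithmetic operations. Approximation and comparisons let us avoid this barrier.

The idea of tabulating and interpolating the map of each time slice is due to Nievergelt (1964). Listing all $k$-bit states costs $2^k$ entries per neuron, and accordingly RNNs of logarithmic precision are in $\mathsf{NC}^2$ (Merrill et al. 2026). Our dependence on $k$ is polynomial, which Theorem 3 requires. Newton's method is used by Lim et al. (2024) and Danieli et al. (2026), and Gonzalez et al. (2025) relate its speed to the Lyapunov exponent. Our guarantee does not depend on that exponent. Adding up nonlinearity along an orbit is the idea behind the distortion estimates of one-dimensional dynamics (de Melo and van Strien 1993). We use it to control the size of a data structure.

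Koiran and Sontag (1998) use chaotic maps to prove lower bounds linear in $T$ on the VC dimension of sigmoidal RNNs. Fathollah Pour and Ashtiani (2023) obtain logarithmic sample complexity by adding noise to the neurons. Theorem 5 needs no noise. Lemma 4 is the counting argument of Goldberg and Jerrum (1995), in the layered form of Bartlett, Maiorov, and Meir (1998). The networks of Theorem 6 are standard horseshoes, and chaos in two sigmoidal neurons was shown by Wang (1991). Part (c) is in the spirit of the depth separations of Telgarsky (2016).

The counting mechanism of Theorem 7 was observed in trained RNNs by Rodriguez, Wiles, and Elman (1999). Theorem 8 rests on the theorem of Barrington (1989).

## Conclusions and Future Work

Monotone cascades admit a parallel scan at any precision, however sensitive their dynamics are. This explains both their advantages over general recurrent networks, in evaluation time and sample complexity, and their loss in expressivity.

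Several questions remain. Evaluation of a tanh neuron lies between $\mathsf{NC}^1$ and $\mathsf{TC}^1$, and we do not know its exact complexity. Theorem 5 needs a positive margin, so it does not bound the VC dimension of tanh cascades. We have not optimised the polynomial in $k$, and we make no claim about speed on present hardware.

---

# Appendix

The proofs follow the order of the statements.

## Proofs for Section 'Shapes'

Write $p\ll P$ if every coefficient of $p$ is bounded in absolute value by the corresponding coefficient of $P$. This relation is preserved under composition of series without constant term. Let $E_\mu(z)=z/(1-\mu z)$. Then
$$\gamma(p)\le\mu\iff p\ll E_\mu,\qquad\text{and}\qquad E_\nu\circ E_\mu=E_{\mu+\nu}.\tag{2}$$
If $\gamma(p)\le\mu\le1/16$, then on $[0,1]$ we have
$$|p'-1|\le(1-\mu)^{-2}-1,\qquad|p(1)-1|\le\frac{\mu}{1-\mu}\le\frac1{15},\qquad\bar p\,'\le2.\tag{3}$$
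If $q$ is another shape and $|p-q|\le\eta$ on $[0,1]$, then
$$|\bar p-\bar q|\le2\eta/p(1)\le3\eta.\tag{4}$$

### Proof of Lemma 1

(a) The $j$-th Taylor coefficient of $p$ at $s$ is bounded by that of $E_\mu$ at $1$, which is $\mu^{j-1}/(1-\mu)^{j+1}$. By (3),
$$(1-\mu)^2p'(s)\ge2(1-\mu)^2-1\ge1-4\mu.$$
So the $j$-th coefficient of the restriction has absolute value at most $\big(h\mu/(1-\mu)\big)^{j-1}/(1-4\mu)$. The bend is therefore at most $h\mu/(1-5\mu)$. This is at most $(1+8\mu)h\mu$ because $\mu\le3/40$.

(b) Let $r(z)=p(1)\,q\big(p(z)/p(1)\big)$, so that $\bar r=\bar q\circ\bar p$. By (2),
$$r\ll E_{\nu/p(1)}\circ E_\mu=E_{\mu+\nu/p(1)}.$$
By (3), $1/p(1)\le(1-\mu)/(1-2\mu)\le1+2\mu$.

(c) On $[0,1]$ the dropped terms contribute at most $\mu^K/(1-\mu)\le2^{-K}/3$. Now apply (4).

(d) We may assume $\mu>0$. For complex $|z|\le1/(3\mu)$ we have $|p(z)/z-1|\le1/2$. By Lagrange inversion, the $j$-th coefficient of the inverse series $p^{-1}$ is $1/j$ times the coefficient of $z^{j-1}$ in $(z/p(z))^j$. By Cauchy's estimate, its absolute value is at most $2^j(3\mu)^{j-1}/j\le(6\mu)^{j-1}$ for $j\ge2$.

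The identity $p^{-1}(p(z))=z$ holds on $[0,1]$, since the majorant $E_{7\mu}$ converges there. Hence $r(z)=p^{-1}(p(1)z)/p(1)$ satisfies $\bar r\circ\bar p=\mathrm{id}$. Its bend is at most $6\mu\,p(1)\le7\mu\le1/16$.

It remains to compute the coefficients. In (d) we use
$$(z/p(z))^j\equiv\sum_{i<K}\binom{-j}{i}\big(p(z)/z-1\big)^i\pmod{z^K}.$$
In every case we then need the coefficients of polynomials of degree $K^{O(1)}$, given by a constant number of nested sums and products with $K^{O(1)}$ terms. We evaluate them at integer points in parallel and multiply by the inverse Vandermonde matrix. This meets the stated bounds in both models. ∎

## Proofs for Section 'Tables'

We use two operations on tables.

*Cutting* adds vertices on the graph of a table and gives the new pieces the shapes of Lemma 1(a). The function does not change. If all bends are at most $\delta\le1/16$, the total bend grows by a factor of at most $1+8\delta$, because the relative lengths $h$ of the parts of a piece sum to one.

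*Rounding* takes a unit $(K,\delta)$-table $H$ of size $n$, with $\delta\le1/16$, and a positive integer $N$. It replaces each $a_i$ by
$$\tilde a_i=\frac{\lfloor Na_i\rfloor+i}{N+n},$$
does the same to each $b_i$, and rounds the coefficients of the shapes towards zero to multiples of $1/N$. The new coordinates increase strictly from $0$ to $1$, and each moves by at most $(n+1)/N$. No bend increases. Call the result $\tilde H$, and let $\phi$ be the piecewise-linear map with $\phi(\tilde a_i)=a_i$. By (4),
$$|\phi-\mathrm{id}|\le\frac{n+1}N,\qquad|\tilde H-H\circ\phi|\le\frac{n+1+3K}N.\tag{5}$$

### Proof of Lemma 2

Let $\eta=2^{-k-c}$ for a large constant $c$. Take a piecewise polynomial within $\eta$ of $\alpha$ on $[-S,S]$. We subdivide each of its pieces and choose shapes. Let $P$ be the polynomial of a piece, and let $D$ be its degree.

If $D\le1$, we keep the piece and use the shape $z$. Otherwise let $Z$ be the set of real parts of the complex roots of $P'$. Starting at the left end, we step from a point $a$ to $a+h$, shortening the last step if necessary.

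- If $\operatorname{dist}(a,Z)<\eta$, take $h=\eta$ and the shape $z$. Call such a step *short*.
- Otherwise take $h=\operatorname{dist}(a,Z)/(128D)$ and the shape $p(z)=\big(P(a+hz)-P(a)\big)/\big(hP'(a)\big)$.

In the second case, with $\zeta$ ranging over the roots of $P'$,
$$p'(z)=\prod_\zeta\Big(1+\frac{hz}{a-\zeta}\Big)\ll\Big(1+\frac z{128D}\Big)^D,$$
and hence $\gamma(p)\le1/128$.

There are $O(D)$ short steps. Each full step of the second kind contributes at least $1/(256D)$ to the integral of $1/\operatorname{dist}(x,Z)$ over the points of $[-S,S]$ at distance at least $\eta/2$ from $Z$. That integral is $O(D\log(S/\eta))$. Altogether we obtain points $-S=a_0<\dots<a_m=S$ with $m=k^{O(1)}$.

Put $b_i=\eta\lfloor\alpha(a_i)/\eta\rfloor+i\eta/m$. These numbers increase strictly, because $\alpha$ is nondecreasing, and $|b_i-\alpha(a_i)|\le\eta$. On a short step the table is within $O(\eta)$ of $\alpha$, since $\alpha$ is Lipschitz. On any other step, the table minus $P$ is a convex combination of $b_{i-1}-P(a_{i-1})$ and $b_i-P(a_i)$. There the table is within $3\eta$ of $\alpha$.

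Finally, rescale to a unit table, round with a sufficiently large $N=2^{O(k)}$, and scale back. By (5) and the Lipschitz property of $\alpha$, the error remains $O(\eta)$. ∎

### Proof of Lemma 3

Let $0=c_0<\dots<c_n=1$ list the second coordinates of the vertices of $F$ together with the first coordinates of the vertices of $G$. Then $n\le m$. We proceed in four steps.

*Step 1.* Cut $G$ at the points $c_j$.

*Step 2.* Form a table $F^*$ by exchanging the two coordinates of the vertices of $F$, inverting each shape by Lemma 1(d), and truncating it to degree $K$. Put $d_j=F^*(c_j)$. The $d_j$ increase strictly, and they include the first coordinates of all vertices of $F$.

In the normalised coordinates of a piece, $d_j$ is within $2^{-K}$ of $F^{-1}(c_j)$ by Lemma 1(c). Since $\bar p\,'\le2$ and pieces have height at most one, we get $|F(d_j)-c_j|\le2\cdot2^{-K}$.

Cut $F$ at the points $d_j$, and move each vertex $(d_j,F(d_j))$ to $(d_j,c_j)$, keeping the shapes. This is $\hat F$. On each piece, $\hat F-F$ is a convex combination of the displacements of the two ends. Hence $|\hat F-F|\le2\cdot2^{-K}$.

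*Step 3.* The $j$-th piece of $\hat F$ maps onto the domain of the $j$-th piece of $G$. So $G\circ\hat F$ has vertices $(d_j,G(c_j))$ and the shapes given by Lemma 1(b). Truncate these to degree $K$. The resulting table is within $2^{-K}$ of $G\circ\hat F$.

*Step 4.* Cut every piece with bend above $\delta$ into three parts of equal length. This gives $H$.

We now track the bends.

- After Steps 1 and 2, every bend is at most $(1+8\delta)\delta$, and their sum over both tables is at most $(1+8\delta)\Gamma$.
- After Step 3, every bend is at most $2(1+3\delta)(1+8\delta)\delta\le2.2\delta$, and their sum is at most $e^{11\delta}\Gamma$.
- In Step 4, every new part has bend at most $(1+18\delta)\cdot2.2\delta/3\le\delta$, and the sum becomes at most $e^{29\delta}\Gamma$.

At most $e^{11\delta}\Gamma/\delta$ pieces are cut in Step 4, and each adds two to the size. Hence $m(H)\le m+3\Gamma/\delta$.

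In the real model, the lists are merged and the points are located by parallel binary search, and the results are packed by prefix sums. In the bit model we use sorting and counting. Everything else is done for each piece separately, by Lemma 1. The test in Step 4 asks whether some coefficient of degree $j$ exceeds $\delta^{j-1}$ in absolute value, so no roots are extracted. ∎

## Proofs for Section 'A Scan for Monotone Maps'

### Proof of Theorem 1

Append identity tables so that there are $2^h>T$ tables, with $2^h\le2T$. Place them at the leaves of a complete binary tree. Let $\delta=1/(128h)$, and cut every piece of every leaf into $2h$ equal parts. By Lemma 1(a), the leaves become $(K,\delta)$-tables of size at most $m_0=2hm$.

*Upward sweep.* If the left and right children of a node have tables $F$ and $G$, the node receives the table $H$ of Lemma 3, and it also stores $\hat F$. Let $\Gamma_j$ and $m_j$ be the largest total bend and the largest size at height $j\ge1$, and let $\Gamma_0=m_0\delta$. Then
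$$\Gamma_j\le2^je^{29\delta j}m_0\delta\le1.3\cdot2^jm_0\delta,$$
$$m_j\le2m_{j-1}+6\Gamma_{j-1}/\delta\le2m_{j-1}+4\cdot2^jm_0.$$
Hence $m_j\le(4j+1)2^jm_0$, and the whole tree has $O(Tmh^3)$ pieces. Lemma 3 now gives the bounds on time and work.

*Downward sweep.* Each node receives a *start* in $[0,1]$. Its *end* is the value of its table at its start. The root has start $x$. A node with start $s$ passes $s$ to its left child and $\hat F(s)$ to its right child. This costs one table lookup per node. By Lemma 3, each of the following pairs differs by at most $\eta=4\cdot2^{-K}$:

1. the start of the node and the start of its left child;
2. the end of its left child and the start of its right child;
3. the end of its right child and the end of the node.

Let $x_{t-1}$ be the start of the $t$-th leaf, so that its end is $F_t(x_{t-1})$. By item 1, $|x_0-x|\le h\eta$. Consider the lowest common ancestor of leaves $t$ and $t+1$. Apply item 3 on the way up from leaf $t$, item 2 at the ancestor, and item 1 on the way down to leaf $t+1$. This gives $|x_t-F_t(x_{t-1})|\le2h\eta$.

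*Bit model.* We must keep the numbers short. After each use of Lemma 3, replace $H$ by its rounding $\tilde H$, with $N=2^{K+O(\log(TmK))}$ chosen so that both bounds in (5) are at most $2^{-K}$. Sizes and bends do not increase, so the analysis of the upward sweep is unchanged.

Suppose the data have $\kappa$ bits. By (3), the tables of all nodes are then Lipschitz with a common constant $\Lambda=2^{O(\kappa+\log N)}\ge1$. In the downward sweep, a node with start $s$ passes $\phi(s)$ and $\hat F(\phi(s))$, each rounded down to a multiple of $2^{-K}/\Lambda$. By (5) and Lemma 3, the pairs in items 1, 2 and 3 differ by at most $2$, $4$ and $3$ times $2^{-K}$, respectively. So the same error bound holds.

The lengths of all numbers are bounded by one polynomial, independently of the level. Each level of either sweep is thus in uniform $\mathsf{TC}^0$, and there are $2h$ levels. ∎

## Proofs for Section 'Evaluation of RNCs'

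### Proof of Theorem 2

We process the layers in order. Given the lower layers, we compute all $w_t^i,v_t^i$ of the current layer in time $O(\log(W+1))$. Over all layers this takes work $O(TW)$. The neurons of a layer are then independent, so consider one of them and drop its index. We may assume that $\alpha$ is nondecreasing, since otherwise we can replace it by $\alpha(-y)$ and negate $w_t$ and $v_t$.

*Removing signs.* Let $s_0=1$. Let $s_t=-s_{t-1}$ if $w_t<0$, and $s_t=s_{t-1}$ otherwise. These signs are prefix products. For $s=\pm1$, the function $\alpha_s(y)=s\,\alpha(sy)$ is tame and nondecreasing. In the variables $z_t=s_tx_t$, equation (1) reads
$$z_t=\alpha_{s_t}\big(|w_t|\,z_{t-1}+s_tv_t\big).$$

*Building tables.* Let $S=2^{2k+2}$. Let $R=2^{O(k)}$ be a power of two that exceeds both $S$ and $1+\max_{|y|\le S}|\alpha(y)|$. Let $\eta=2^{-ck}$ for a large constant $c$. Write $\operatorname{clip}$ for the projection onto $[-R,R]$. Step $t$ is represented by two tables.

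- The first is $z\mapsto(1-\eta)\operatorname{clip}(|w_t|z+s_tv_t)+\eta z$ on $[-R,R]$. It is strictly increasing and has at most three affine pieces.
- The second is a table within $\eta$ of $\alpha_{s_t}$ on $[-S,S]$, given by Lemma 2.

Both take values in $[-R,R]$. Extend each by two affine pieces to the points $(-2R,-2R)$ and $(2R,2R)$, and rescale it to a unit table.

Apply Theorem 1 to these $2T$ tables and to the rescaled value of $\operatorname{clip}(x_0)$. Choose $K=(k+\log T)^{O(1)}$ at least as large as their degrees, and large enough that all errors are at most $\eta$ after undoing the rescaling. This yields numbers $z_0,z_1',z_1,\dots,z_T',z_T$.

*Accuracy.* Suppose $|z_{t-1}|\le2^k+1$ and $|w_t|,|v_t|\le2^k$. Then $\xi=|w_t|z_{t-1}+s_tv_t$ satisfies $|\xi|\le S/2$. Hence $|z_t'-\xi|\le(2R+1)\eta$, and $z_t'\in[-S,S]$. It follows that $|z_t-\alpha_{s_t}(z_t')|\le2\eta$, and so
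$$|z_t-\alpha_{s_t}(\xi)|=O(R\eta).$$
We reset $z_0$ to $x_0$. In the bit model we also round $z_1,\dots,z_T$ to multiples of $\eta$, so that every layer receives numbers with $O(k)$ bits. These changes add $O(2^k\eta)$ to the error. For large $c$ the total is at most $2^{-k}$, so the numbers $s_tz_t$ belong to a $k$-bit run. There are at most $W$ neurons, and the bounds on time, work and depth follow from Theorem 1.

*Uniformity.* The only non-uniform ingredient is the table from Lemma 2. For a rational piecewise-linear activation we obtain it by adding a tiny positive slope. For tanh, put
$$f_c(z)=\frac{\tanh z}{1+c\tanh z}.$$
The Taylor coefficients of tanh have absolute value at most one. So (2) and the addition formula give
$$f_c\ll E_2\ \text{ for }|c|\le1,\qquad\tanh(a+z)=c+(1-c^2)f_c(z)\ \text{ for }c=\tanh a.\tag{6}$$
Thus the shape of tanh on an interval of length $h=1/256$ is $f_c(hz)/h$, and its bend is at most $1/128$. We use such pieces, truncated, on an interval of length $O(k)$ around zero, and two affine pieces outside it. The values $c$ are computed to $O(k)$ bits from the exponential series, in uniform $\mathsf{TC}^0$. The logistic function is a rescaling of tanh. ∎

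### Proof of Theorem 3

Give the state of a neuron in layer $\ell$ at time $t$ the *rank* $t+\ell$. Every update reads only states of smaller rank.

The argument of the activation in (1) is a sum of at most $W$ terms. Each is the product of a parameter and at most three inputs or states. Consider the region where all these quantities are at most $2^{B+1}$ in absolute value. There is $\Lambda=2^{O(B+\log W)}$, with $\Lambda\ge2^{B+1}$, such that on this region $|w_t^i|,|v_t^i|\le\Lambda$ and each update is $\Lambda$-Lipschitz in all these quantities, for the maximum norm.

Consider a $k$-bit run for parameters and inputs within $2^{-k}$ of the true ones, where $(2\Lambda)^{T+L}2^{-k}\le\varepsilon$. By induction on $r$, its states of rank $r$ are within $(2\Lambda)^r2^{-k}$ of the exact ones. Indeed, the errors at smaller ranks are at most one. So the arguments lie in the region above, no overflow occurs, and the new error is at most $2^{-k}+\Lambda(2\Lambda)^{r-1}2^{-k}$.

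It suffices to take $k=O\big((T+L)(B+\log W)+\log(1/\varepsilon)\big)$. This is $M^{O(1)}$ because $L\le W$. Now apply Theorem 2. ∎

## Proofs for Section 'Expressivity of RNCs'

### Proof of Theorem 4

For the upper bounds, hard-wire the required bits of the parameters into the circuits of Theorem 3. Compute the last output within half the margin, and return its sign.

For the converse, take a family of Boolean circuits of fan-in two, polynomial size and polylogarithmic depth. Represent true by $[0.99,1]$ and false by $[-1,-0.99]$. With weights of size $2^{O(T)}$, a feedforward tanh neuron can test the sign of any affine expression that stays at distance $2^{-O(T)}$ from zero. In particular, it can simulate a gate. It remains to store the input.

We use a clock neuron with $c_0=1$ and $c_t=\tanh(c_{t-1}/2)$. Since $c_{t-1}/4\le c_t\le c_{t-1}/2$, the values $c_0,\dots,c_T$ decrease with gaps of at least $4^{-T}$. So, for each position $j$ and letter $\sigma$, a constant number of feedforward layers computes the truth value $e_t$ of the statement "$t=j$ and $u_t=\sigma$".

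Feed it to the neuron with $x_0=-1$ and $x_t=\tanh(3x_{t-1}+3e_t+3)$. Since $\tanh(2.94)>0.99$, this neuron is false until $e_t$ is true, and true from then on. At time $T$ these neurons hold the whole input string, and further feedforward layers evaluate the circuit. ∎

## Proofs for Section 'Sample Complexity of RNCs'

### Proof of Lemma 4

We use the bound of Warren (1968), extended to zero signs by Goldberg and Jerrum (1995). It implies that $P$ real polynomials of degree at most $D\ge1$ in $d$ variables take at most $(C'PD)^d$ sign vectors in $\{-1,0,1\}^P$, for an absolute constant $C'$.

Fix the outcomes of all comparisons in the first $i<\tau$ steps. They determine all addresses and instructions up to step $i+1$. Every real register then holds a fixed quotient of two polynomials in the inputs, each of degree at most $2^i$. A comparison of $N_1/D_1$ with $N_2/D_2$ is decided by the sign of $(N_1D_2-N_2D_1)D_1D_2$. So the comparisons of the next step have at most $(4C'P2^\tau)^d$ joint outcomes. Multiplying over the $\tau$ steps proves the lemma. ∎

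### Proof of Theorem 5

Suppose that $n$ sequences are $\varepsilon$-shattered. Consider the algorithm whose real inputs are the $W$ parameters, and which has the sequences and the thresholds as constants. It applies Theorem 3 with accuracy $\varepsilon/2$ to all the sequences in parallel, and compares each last output with its threshold.

This algorithm has at least $2^n$ patterns. It uses $nM^{O(1)}$ processors and time at most $\tau=C''L\log^2M$, for a constant $C''$. By Lemma 4,
$$n=O\big(W\tau(\tau+\log n)\big).$$
Since $\log(W\tau)=O(\tau)$, this implies $n=O(W\tau^2)$. ∎

## Proofs for Section 'Necessary Conditions for Parallelism'

### Proof of Theorem 6

*A non-monotone function.* In the first case, let $\beta=\alpha$. In the second case, we claim that some function
$$\beta(z)=\alpha(\ell(z))-\lambda\,\alpha(z),$$
with $\ell$ affine and $\lambda\in\mathbb R$, is not monotone.

Suppose all of them are monotone. Fix $z'<z''$ with $\alpha(z')\ne\alpha(z'')$. Given $a,b\in\mathbb R$, choose $\ell$ with $\ell(z')=a$ and $\ell(z'')=b$, and choose $\lambda$ so that $\beta(z')=\beta(z'')$. Then $\beta$ is constant on $[z',z'']$. Evaluating it at the midpoint gives
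$$\alpha\Big(\frac{a+b}2\Big)=\alpha(a)+\rho\,\big(\alpha(b)-\alpha(a)\big),$$
where $\rho$ does not depend on $a,b$. Exchanging $a$ and $b$ and averaging shows that $\alpha$ preserves midpoints. Being continuous, $\alpha$ is affine, a contradiction.

*A horseshoe.* Since $\beta$ is continuous and not monotone, there are $l<z^*<r$ with $\beta(l)=\beta(r)\ne\beta(z^*)$. Choose $w,v$ so that $g=w\beta+v$ satisfies $g(l)=g(r)=l$ and $g(z^*)>r$. Then there are $c_-\in(l,z^*)$ and $c_+\in(z^*,r)$ with $g(c_\pm)=r$. The images under $g$ of $I_{-1}=[l,c_-]$ and of $I_{+1}=[c_+,r]$ both contain $[l,r]$.

Let $c=r-l$. By taking preimages repeatedly, for every $s\in\{\pm1\}^T$ we find $\theta\in[0,c]$ with
$$g^t(l+\theta)\in I_{s_t}\qquad(t=1,\dots,T).\tag{7}$$

*The network.* Let $z_0=l$ and $z_t=g(z_{t-1})+u_t$. One neuron holds $\alpha(z_t)$, and in the second case another one holds $\alpha(\ell(z_t))$. The value $g(z_t)$ is affine in these states, so this is a first-order network of the required kind. Its output is $y_t=g(z_t)-(c_-+c_+)/2$. Let $\varepsilon=\min\{1,(c_+-c_-)/2\}$. By (7), on the input $(\theta,0,\dots,0)$ we have $s_ty_t\ge\varepsilon$ for all $t$.

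(a) Give the input the weight $\theta$, so that $z_t=g(z_{t-1})+\theta u_t$. Consider the binary sequence with a single $1$, at position $j$. Since $g(l)=l$, its last output is $g^{T-j+1}(l+\theta)-(c_-+c_+)/2$. By (7), these $T$ sequences are $\varepsilon$-shattered with thresholds zero.

(b) Run the algorithm on $(\theta,0,\dots,0)$ and compare each output with zero as it is produced. The resulting algorithm has one real input and at least $2^T$ patterns. Apply Lemma 4 with $d=1$.

(c) Evaluate the cascade within $\varepsilon/4$ by Theorem 3, and apply (b). ∎

## Proofs for Section 'Beyond Finite State'

### Proof of Theorem 7

Let $x^*=\sqrt3/2$, and let $\eta>0$ be a small constant. Take a tanh neuron with weight $2$ and initial state $x^*+\eta$, on which the letters act as
$$\mathtt a:\ x\mapsto\tanh\big(2(x-x^*)+\operatorname{artanh}x^*\big),\qquad\mathtt c:\ x\mapsto\tanh\big(2(x-x^*)\big),\qquad\mathtt b:\ x\mapsto\tanh(2x).$$
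On the input $\mathtt a^n\mathtt c\,\mathtt b^m$, define the *deviation* to be $x-x^*$ before $\mathtt c$ is read, and $x$ afterwards. Each letter acts on deviations $e\ge0$ by a smooth, increasing, concave map that fixes zero. Its slope $\mu$ at zero is $1/2$ for $\mathtt a$, and $2$ for $\mathtt b$ and $\mathtt c$. So it sends $e$ into $[\mu e(1-Ce),\mu e]$, for a constant $C$.

Suppose $m\le n+1$. By the upper bounds, all the deviations together sum to at most $10\eta$. For small $\eta$, the product of the factors $1-Ce$ is then at least $3/4$. So the final state lies between $\frac34\cdot2^{m-n+1}\eta$ and $2^{m-n+1}\eta$. Moreover, further letters $\mathtt b$ preserve the inequality $x\ge3\eta$. Hence the final state is

- at most $\eta$ if $m<n$,
- in $[1.5\eta,2\eta]$ if $m=n$,
- at least $3\eta$ if $m>n$.

The language $\mathtt a^*\mathtt c\,\mathtt b^*$ is star-free. By Theorem 3 of Knorozova and Ronca (2024a) and its proof, it is recognised by a cascade of tanh neurons with positive weights, in which each state lies in one of two disjoint compact intervals and these intervals determine membership. Run that cascade alongside our neuron.

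The joint states reached on accepted strings and on rejected strings are then bounded sets at positive distance from each other. By universal approximation (Hornik 1991), a feedforward tanh network separates them with constant margin. ∎

### Proof of Theorem 8

*A hard matrix problem.* Given bits $e_1,\dots,e_T$, let
$$A_t(\lambda)=\begin{pmatrix}1&e_t\\0&1\end{pmatrix}\begin{pmatrix}1&0\\\lambda&1\end{pmatrix}.$$
Let $Q(\lambda)$ be the lower right entry of $A_T(\lambda)\cdots A_1(\lambda)$. It is an integer polynomial of degree at most $T$, and $Q(0)=1$.

Modulo $5$, the two possible matrices $A_t(1)$ generate $\mathrm{SL}_2(\mathbb F_5)$. We have $Q(1)^2\equiv0\pmod5$ exactly when their product maps $0$ to $\infty$ on the projective line over $\mathbb F_5$. By adding fixed prefixes and suffixes, a constant number of such tests determines the action of the product on this line. They therefore determine its image in $\mathrm{PSL}_2(\mathbb F_5)$. This group is not solvable, so its word problem is $\mathsf{NC}^1$-complete (Barrington 1989). It thus suffices to compute $Q^2$.

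*The neuron.* With $f_c$ as in (6), define
$$z_0=hy,\qquad z_t=f_c(z_{t-1})+e_th,\qquad\Phi(h,c,y)=z_T.$$
Let $h,y$ and $c\in[0,1/2]$ be rational. Put $w=1/(1-c^2)\in[1,2]$ and $a=\operatorname{artanh}c$, and take $v_1=a+hy$ and $v_{t+1}=a-wc+e_th$. By (6) and induction,
$$x_t=\tanh(a+z_{t-1}),\qquad z_t=w(x_t-c)+e_th.$$
The number $a$ can be approximated by its Taylor series in $\mathsf{TC}^0$, and an error in $a$ is amplified by at most $2^{T+1}$. So one query gives $\Phi(h,c,y)$ to any polynomial number of bits.

*Its Taylor coefficients.* Substitute $z_t=h\zeta_t$ and $\lambda=ch$. Then $\zeta_0=y$ and
$$\zeta_t=\frac{\sigma_t}{1+\lambda\sigma_t}+e_t,\qquad\sigma_t=\frac{\tanh(h\zeta_{t-1})}h=\zeta_{t-1}-\frac{h^2}3\zeta_{t-1}^3+\cdots.$$
So $\zeta_T$ is a power series in $h,\lambda,y$. At $h=0$, step $t$ is the Möbius map of $A_t(\lambda)$. These matrices have determinant one, so $\partial\zeta_T/\partial y=Q(\lambda)^{-2}$ at $h=y=0$. Hence the coefficient of $h^{j+1}c^jy$ in $\Phi$ equals the coefficient of $\lambda^j$ in $Q^{-2}$, which is an integer.

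*Extracting them.* Let $\rho=1/(12(T+1)^2)$, and let $h,c,y$ be complex with modulus at most $\rho$. By (6), $|f_c(z)-z|\le3|z|^2$ for $|z|\le1/6$. Since $3(2(T+1)\rho)^2=\rho$, induction gives $|z_t|\le2(t+1)\rho\le1/6$. So $\Phi$ is holomorphic and bounded by one on this polydisc. By Cauchy's estimates, its derivatives of order $O(T)$ are at most $2^{T^{O(1)}}$ on the polydisc of half the radius.

For each $j\le2T$, take the forward difference quotient of $\Phi$ at the origin, of orders $(j+1,j,1)$ and with step $\eta=2^{-T^{O(1)}}$. It is an average of the corresponding partial derivative over a box of side $O(T\eta)$. After division by $(j+1)!\,j!$, it is therefore within $1/4$ of the required integer, provided $\eta$ is small enough. We compute this quantity within $1/8$ from $O(T^2)$ queries of polynomial precision, and round.

This gives $Q^{-2}$ modulo $\lambda^{2T+1}$. Since $Q^2$ has degree at most $2T$, it is determined by
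$$Q^2\equiv\sum_{i\le2T}\big(1-Q^{-2}\big)^i\pmod{\lambda^{2T+1}}.$$
The queries are non-adaptive, and all the arithmetic is in $\mathsf{TC}^0$. ∎
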